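\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\seff}{\sigma_{\text{eff}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\title{Notes on Sampled Log-Concave Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Räisä et al.\ (2024) and Kalinin (2024) showed that the effective noise $\sigma(q)/q$ of one step of the Sampled Gaussian Mechanism decreases with the sampling rate $q$ when $\epsilon,q\ge3.84\,\delta$. We ask how much of this is due to the noise being Gaussian. We prove that the effective noise is non-increasing for every symmetric log-concave noise on the line when $\epsilon,q\ge3\delta$. The best constant is $2.976$ to three decimals, and Laplace noise is extremal. In higher dimensions, or under composition, subsampling can reduce the effective noise, but never by much. For every symmetric log-concave noise, in every dimension and for every number of steps, it saves at most a factor $\kappa\approx1.080$ under Rényi accounting of any order $\alpha\ge2$, and this is sharp. Under exact $(\epsilon,\delta)$ accounting of $T$ steps with $\min(1,qT)\ge4\delta$, it saves at most a universal factor over the full batch. For symmetric unimodal noise the saving is unbounded.
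\end{abstract}

\section{Introduction}

A differentially private sum needs less noise when it is computed on a random subsample. However, the result has to be divided by the sampling rate $q$ to remain unbiased, so the noise level that matters is $\seff=\sigma(q)/q$. For Gaussian noise, \citet{raisa} proved that the dependence of $\seff$ on $q$ vanishes as the number of steps grows. For one step, they reduced the monotonicity of $\seff$ to an inequality that they conjectured for $\epsilon,q\ge4\delta$. \citet{kalinin} proved the inequality and found that its optimal constant is about $3.832$. Both arguments compute with the Gaussian density.

Less is known for other noise. \citet{hu} analyze the effect of sampling on the Laplace mechanism under pure privacy, and \citet{miranda} study several mechanisms experimentally. \citet{vinterbo} and \citet{awan} treat general log-concave noise, but do not compare sampling rates. Here we ask whether another choice of noise could make small batches worthwhile. Within the symmetric log-concave class, which contains Laplace, logistic, truncated Laplace and $K$-norm noise, we show that it essentially cannot.

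\subsection{Sampled Log-Concave Mechanism}

Let $X$ have an even log-concave density $f$ on $\R^n$. Write $P_w$ for the law of $X+w$, and $P=P_0$. The mechanism keeps each record independently with probability $q\in(0,1]$, sums the contributions of the kept records, and adds $\sigma X$. Fix a contribution $v\ne0$. Up to scaling, the outputs without and with that record have laws
\begin{equation}
P\qquad\text{and}\qquad Q=(1-q)P+qP_{v/\sigma}.
\end{equation}
Let $H_t(Q\|P)=\sup_A\,[Q(A)-e^tP(A)]$, and fix $\epsilon\ge0$ and $\delta\in(0,1)$. We call $\sigma$ \emph{feasible} for $T$ steps if both $H_\epsilon(Q^T\|P^T)$ and $H_\epsilon(P^T\|Q^T)$ are at most $\delta$. Let $\sigma_T(q)$ be the infimum of the feasible $\sigma$, and $\seff(q)=\sigma_1(q)/q$. If $n=1$, or if $f$ is rotation invariant, this is the usual exact accounting for $T$ adaptive steps with clipping norm $\|v\|_2$ under add/remove adjacency \citep{zhu}. For $x>-1$ put
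\begin{equation}
\psi(x):=\log(1+x)-\frac{x}{1+x}.
\end{equation}

\begin{theorem}[One step on the line]\label{thm:line}
Let $n=1$ and $2\delta\le q_0<1$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\seff$ is non-increasing on $[q_0,1]$ for every even log-concave $f$;
\item[(ii)] $\seff$ is non-increasing on $[q_0,1]$ for Laplace noise;
\item[(iii)] $2\psi(-\delta/q_0)\le\psi\big((e^\epsilon-1)/q_0\big)$.
\end{enumerate}
They hold whenever $\epsilon,q_0\ge C_*\delta$, where $C_*\approx2.976$ solves $2\psi(-1/C_*)=\psi(1)$. No smaller constant suffices.
\end{theorem}

This enlarges the known range even for Gaussian noise. It does not conflict with the optimality of $3.832$, which concerns only a sufficient condition for monotonicity.

\begin{theorem}[One step in any dimension]\label{thm:dim}
For every $n$ and every even log-concave $f$, the function $\sigma_1(q)\log\frac{q}{q-\delta}$ is non-increasing on $(\delta,1]$. In particular, $\seff(q')\le(1-\delta/q)^{-1/2}\seff(q)$ for $\delta<q\le q'\le1$.
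\end{theorem}

For composition, we first use the Rényi divergence $R_\alpha(Q\|P)=\frac1{\alpha-1}\log\E_P(dQ/dP)^\alpha$. Given a budget $\gamma>0$, define $\sigma^{R}_T(q)$ as above, but with the constraints $R_\alpha(Q^T\|P^T)\le\gamma$ and $R_\alpha(P^T\|Q^T)\le\gamma$. Put
\begin{equation}
\rho(b):=\frac{2e^b+e^{-2b}-3}{3b^2},\qquad \kappa:=\Big(\min_{b>0}\rho(b)\Big)^{-1/2}\approx1.080 .
\end{equation}
We have $\rho(b)=1-b/3+O(b^2)$, so $\kappa>1$. The minimum is attained at $b_*\approx0.97$.

\begin{theorem}[Composition, Rényi accounting]\label{thm:renyi}
For every $n$, every even log-concave $f$, and all $\alpha\ge2$, $\gamma>0$, $T\ge1$ and $0<q\le q'\le1$,
\begin{equation}
\frac{\sigma^R_T(q')}{q'}\le\kappa\,\frac{\sigma^R_T(q)}{q}.
\end{equation}
For each $\alpha$ and $\gamma$, Laplace noise shows that $\kappa$ cannot be lowered.
\end{theorem}

\begin{theorem}[Composition, exact accounting]\label{thm:exact}
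For every $n$, every even log-concave $f$, and all $\epsilon\ge0$, $T\ge1$ and $q$ with $\min(1,qT)\ge4\delta$,
\begin{equation}
\sigma_T(1)\le24\,\frac{\sigma_T(q)}{q}.
\end{equation}
\end{theorem}

A lower bound on $qT$ is necessary, since $\sigma_T(q)=0$ when $qT\le\delta$.

\section{Proof of Theorems \ref{thm:line} and \ref{thm:dim}}

All four proofs use the auxiliary functions
\begin{equation}
D(t,w):=-\log\int\min\{f(x-w),e^tf(x)\}\,dx,\qquad G(t,w):=1-e^{-D(t,w)}.
\end{equation}
Both are non-increasing in $t$. We have $G(t,w)=H_t(P_w\|P)=H_t(P\|P_w)$, because the reflection $x\mapsto w-x$ exchanges $P$ and $P_w$. For the Laplace density $\frac12e^{-|x|}$ and $t,b\ge0$, the function $G$ equals (see, e.g., \citealp{vinterbo})
\begin{equation}\label{eq:lap}
g(t,b):=\big(1-e^{(t-b)/2}\big)_+ .
\end{equation}

\begin{lemma}[Convexity of $D$]\label{lem:convex}
The function $D$ is jointly convex. For $t\ge0$ and $\lambda\in(0,1]$,
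\begin{equation}\label{eq:scale}
D(t,\lambda w)\le D(\lambda t,\lambda w)\le\lambda D(t,w).
\end{equation}
For fixed $w$, either $D(\cdot,w)\equiv\infty$, or it is finite and $D(t,w)+t/2$ is non-decreasing in $t\ge0$.
\end{lemma}

\begin{proof}
The integrand is a minimum of two log-concave functions of $(x,t,w)$, so it is log-concave. By the theorem of \citet{prekopa}, a marginal of a log-concave function is log-concave. Thus $D$ is convex, and \eqref{eq:scale} follows from $D(0,0)=0$. Whether the integral vanishes does not depend on $t$. The reflection gives $D(-t,w)=D(t,w)+t$, so $D(t,w)+t/2$ is an even convex function of $t$.
\end{proof}

We also need the standard formula for one sampled step \citep{zhu}. For $Q=(1-q)P+qP_w$ and $t\ge0$,
\begin{equation}\label{eq:one}
H_t(P\|Q)\le H_t(Q\|P)=q\,G\Big(\log\Big(1+\frac{e^t-1}{q}\Big),w\Big).
\end{equation}
The equality follows by collecting terms. For the inequality, put $u=1-e^t(1-q)\le q$. If $u\le0$, the left side is zero. Otherwise it equals $u\,G(\log(1+(e^t-1)/u),w)$.

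\begin{proof}[Proof of Theorem \ref{thm:dim}]
Let $\epsilon_q=\log(1+(e^\epsilon-1)/q)$ and $\eta_q=-\log(1-\delta/q)$. By \eqref{eq:one}, $\sigma$ is feasible at rate $q$ exactly when $D(\epsilon_q,v/\sigma)\le\eta_q$. Take such a $\sigma$ and a rate $q'\ge q$, and put $\lambda=\eta_{q'}/\eta_q$. Convexity of $-\log(1-x)$ gives $\lambda\le q/q'$, and concavity of $\log(1+x)$ gives $\epsilon_{q'}\ge(q/q')\epsilon_q$. Therefore
\begin{equation}
D(\epsilon_{q'},\lambda v/\sigma)\le D(\lambda\epsilon_q,\lambda v/\sigma)\le\lambda\eta_q=\eta_{q'} .
\end{equation}
So $\sigma/\lambda$ is feasible at rate $q'$, which is the first claim. The second follows from $x\le-\log(1-x)\le x/\sqrt{1-x}$.
\end{proof}

We turn to the line, where we may take $v=1$. Write
\begin{equation}
s=1/q,\qquad \tau=s(e^\epsilon-1),\qquad d=s\delta,\qquad m(s)=1/\sigma_1(q).
\end{equation}
The map $\mu\mapsto G(t,\mu)$ is continuous and rises from $0$ to $1$. By \eqref{eq:scale}, it is strictly increasing while its value lies in $(0,1)$. Hence $m(s)$ is the unique positive solution of $G(\log(1+\tau),m)=d$. Since $\seff=s/m(s)$, we need to decide when $m(s)/s$ is non-increasing. The main step is the following inequality.

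\begin{lemma}\label{lem:profile}
Let $I$ be positive and concave on $(0,1)$, with $I(u)=I(1-u)$. Let $0<d\le\frac12$ and $\tau>0$ satisfy $2\psi(-d)\le\psi(\tau)$. If $0<p<r<1$ satisfy $r=(1+\tau)p+d$ and $I(r)=(1+\tau)I(p)$, then
\begin{equation}
J:=\int_p^r\Big(\frac{I(r)}{I(u)}-1\Big)du\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The function $I$ is non-decreasing on $(0,\frac12]$, so the claim is immediate for $r\le\frac12$. Suppose that $r=(1+y)/2$ with $y>0$, and put $\bar r=1-r$. Since $I\ge I(r)>I(p)$ on $[\bar r,r]$, we have $p<\bar r$. By concavity, $I(u)/u$ is non-increasing, so
\[
(1+\tau)I(p)=I(\bar r)\le\bar r\,I(p)/p .
\]
Thus $(1+\tau)p\le\bar r$, which says that $y\le d$. We split the integral into three parts.

On $[p,(1+\tau)p]$ we have $I(r)/I(u)\ge(1+\tau)p/u$. This part contributes at least $(1+\tau)p\,\psi(\tau)=(r-d)\psi(\tau)$. On $[(1+\tau)p,\bar r]$ the integrand is nonnegative. On $[\bar r,\frac12]$ we have $I(r)/I(u)\ge\bar r/u$, so by symmetry $[\bar r,r]$ contributes at least $-(1-y)\log(1-y)-y$. Altogether,
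\begin{equation}
J\ge\Big(\frac{1+y}{2}-d\Big)\psi(\tau)-(1-y)\log(1-y)-y .
\end{equation}
The right side is concave in $y\in[0,d]$. At $y=0$ it equals $(\frac12-d)\psi(\tau)\ge0$. At $y=d$ it equals $\frac{1-d}{2}\big(\psi(\tau)-2\psi(-d)\big)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
Clearly (i) implies (ii). For Laplace noise, \eqref{eq:lap} gives $m=\log(1+\tau)-2\log(1-d)$, and hence
\[
m-sm'=\psi(\tau)-2\psi(-d).
\]
So (ii) implies (iii).

Next, $\psi(x)/x^2=\int_0^1u(1+xu)^{-2}du$ is decreasing in $x$. Therefore $2\psi(-d)\le\psi(\tau)$ implies, for $\lambda\in(0,1]$,
\begin{equation}\label{eq:star}
2\psi(-\lambda d)\le2\lambda^2\psi(-d)\le\lambda^2\psi(\tau)\le\psi(\lambda\tau).
\end{equation}
Assume (iii). By \eqref{eq:star}, the hypotheses of Lemma \ref{lem:profile} on $(\tau,d)$ hold for every $q\in[q_0,1]$.

Suppose first that $f$ is smooth and positive, with $(-\log f)''$ bounded below by a positive constant. Let $F$ be its distribution function. The ratio $f(x+m)/f(x)$ decreases from $\infty$ to $0$ with nonzero derivative, so there is a unique $x=x(m,\tau)$, depending smoothly on its arguments, with $f(x+m)=(1+\tau)f(x)$. The equation for $m$ becomes
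\begin{equation}
F(x+m)-(1+\tau)F(x)=d .
\end{equation}
Put $p=F(x)$, $r=F(x+m)$ and $I=f\circ F^{-1}$. The function $I$ is symmetric, and it is concave because $I'=(\log f)'\circ F^{-1}$ (this is the isoperimetric profile used by \citealp{bobkov}). When we differentiate the equation in $s$, the terms with the derivative of $x$ cancel, and we get
\begin{equation}
sm'=\frac{\tau p+d}{f(x+m)}=\frac{r-p}{I(r)},\qquad\text{while}\qquad m=\int_p^r\frac{du}{I(u)} .
\end{equation}
Lemma \ref{lem:profile} gives $m-sm'=J/I(r)\ge0$, as required. The inequality of \citet{kalinin} is the statement that $r<\frac12$ for Gaussian noise, which is the first case in that lemma.

For general $f$, convolve with $\mathcal N(0,1/k)$, multiply by $e^{-x^2/k}$ and normalize. These densities satisfy the extra assumptions and converge to $f$ in $L^1$. The corresponding functions $G(t,\cdot)$ converge uniformly, so $m$ converges pointwise, and monotonicity passes to the limit. This proves (i).

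Finally, let $\epsilon,q_0\ge C_*\delta$. At $q_0$ we have $\tau\ge C_*d$ and $C_*d\le1$. Applying \eqref{eq:star} to the pair $(1,1/C_*)$ with $\lambda=C_*d$ gives (iii), as $\psi$ is increasing on $[0,\infty)$. If $2\le C<C_*$ and $\epsilon=q_0=C\delta$, then $(\tau,d)\to(1,1/C)$ as $\delta\to0$, so (iii) fails for small $\delta$. The bound $C_*<3$ reduces to $e^{3/2}<9/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:renyi}}

We first reduce the problem to Laplace noise. The next lemma says that any symmetric log-concave mechanism has the privacy curve of a Laplace mechanism with a random, public shift. It also says that the Laplace mechanism loses privacy most slowly when the shift is scaled up.

\begin{lemma}[Laplace mixture]\label{lem:mix}
Suppose that $G(t,w)\to0$ as $t\to\infty$. Then there is a random variable $B\ge0$ such that, for all $t\ge0$ and $k\ge1$,
\begin{equation}
G(t,w)=\E\,g(t,B)\qquad\text{and}\qquad G(t,kw)\ge\E\,g(t,kB).
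\end{equation}
\end{lemma}

\begin{proof}
Write $D(t)=D(t,w)$, and let $K(u)=e^{-D(2\log u)}$ for $u\ge1$. With $t=2\log u$, the right derivative is
\begin{equation}
K'(u)=-2D'(t)\cdot e^{-(D(t)+t/2)} .
\end{equation}
By Lemma \ref{lem:convex}, both factors are nonnegative and non-increasing, and the first is at most $1$. So $K$ is concave and $K'(1)\le K(1)$. Setting $K(u)=uK(1)$ on $[0,1]$ gives a concave function on $[0,\infty)$ with $K(0)=0$ and $K(\infty)=1$.

Hence $K(u)=\int\min(u,y)\,\nu(dy)$, where $\nu=-K''$ is carried by $[1,\infty)$ and $y\,\nu(dy)$ is a probability measure. Let $e^{B/2}$ have this law. Then $e^{-D(t)}=\E e^{-(B-t)_+/2}$, which is the first claim. By \eqref{eq:scale} and Jensen's inequality,
\begin{equation}
e^{-D(kt,kw)}\le\big(\E e^{-(B-t)_+/2}\big)^k\le\E e^{-(kB-kt)_+/2},
\end{equation}
which is the second.
\end{proof}

For Laplace noise we count sign changes, in the manner of \citet{karlin}. Let $\Lambda_b=e^{|Z|-|Z-b|}$, where $Z$ is standard Laplace. This is the likelihood ratio of a shift by $b$.

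\begin{lemma}\label{lem:laplace}
Let $b\ge0$, $\lambda\in(0,1]$ and $a=\lambda b/\kappa$. If $\phi\in C^2[0,\infty)$ and $\phi''$ is nonnegative and non-decreasing, then $\E\phi(\Lambda_a)\le\E\phi(1-\lambda+\lambda\Lambda_b)$.
\end{lemma}

\begin{proof}
Assume $b>0$, and put $U=\Lambda_a$ and $W=1-\lambda+\lambda\Lambda_b$. Both have mean $1$. Direct integration gives $\Var\Lambda_b=b^2\rho(b)$. The function
\[
\rho(b)=\int_0^1(1-u)\big(\tfrac23e^{ub}+\tfrac43e^{-2ub}\big)du
\]
is convex, with $\rho(0)=1$. Since $a\le b$, we get $\rho(a)\le\max\{1,\rho(b)\}\le\kappa^2\rho(b)$. This means that $\Var U\le\Var W$.

Each of $U,W$ takes values in an interval $[l,u]$ containing $1$, and its tail function on $[l,u)$ is $\frac12(1+\beta(x-l))^{-1/2}$. The parameters are
\begin{equation}
(l_U,u_U,\beta_U)=(e^{-a},e^a,e^a),\qquad (l_W,u_W,\beta_W)=(1-\lambda+\lambda e^{-b},\,1-\lambda+\lambda e^b,\,e^b/\lambda).
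\end{equation}
Note that $\beta_W\ge\beta_U$ and $u_W\ge e^{\lambda b}\ge u_U$. Consider $S(x)=\Pr(W>x)-\Pr(U>x)$. It is nonnegative for $x\ge u_U$. On $[\max(l_U,l_W),u_U)$ it has the sign of the non-increasing function $\beta_U(x-l_U)-\beta_W(x-l_W)$. If $l_W\le l_U$, it follows that $S\le0$ for all $x<u_U$. If $l_W>l_U$, then $S\ge0$ for $x<l_W$. In both cases the signs of $S$ follow the pattern $+,-,+$, where some parts may be empty.

The function $\Delta(x)=\int_x^\infty S=\E(W-x)_+-\E(U-x)_+$ vanishes at $0$ and for large $x$. So there is an $x_0$ with $\Delta\le0$ on $[0,x_0]$ and $\Delta\ge0$ afterwards. Therefore
\begin{equation}
\E\phi(W)-\E\phi(U)=\int_0^\infty\phi''\Delta\ge\phi''(x_0)\int_0^\infty\Delta=\frac{\phi''(x_0)}{2}(\Var W-\Var U)\ge0 .\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:renyi}]
For equivalent measures $P,Q$ and convex $\phi\in C^2[0,\infty)$, Taylor's formula at $1$ gives
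\begin{equation}\label{eq:taylor}
\E_P\,\phi\Big(\frac{dQ}{dP}\Big)=\phi(1)+\int_0^\infty\Big[e^t\phi''(e^t)H_t(Q\|P)+e^{-2t}\phi''(e^{-t})H_t(P\|Q)\Big]dt .
\end{equation}
For $\phi(x)=x^\alpha$, the first weight is at least the second. By \eqref{eq:one}, a sampled step thus satisfies $R_\alpha(P\|Q)\le R_\alpha(Q\|P)$, as was observed by \citet{mironov}. Rényi divergence is additive over steps, so it suffices to compare $R_\alpha(Q\|P)$ for one step at the two rates.

Let $\sigma$ meet the budget at rate $q$. Put $w=v/\sigma$, $\lambda=q/q'$ and $k=\kappa/\lambda$. The divergence is finite, so $P_w\ll P$ and $G(t,w)\to0$. By \eqref{eq:scale}, $G(t,w/k)\to0$ too, and by symmetry all the measures involved are equivalent. Let $B$ be given by Lemma \ref{lem:mix} for the shift $w/k$, independent of $Z$, and take $\phi(x)=(1-q'+q'x)^\alpha$. Then
\begin{equation}
\E_P\,\phi\Big(\frac{dP_{w/k}}{dP}\Big)=\E\phi(\Lambda_B)\le\E\phi(1-\lambda+\lambda\Lambda_{kB})\le\E_P\,\phi\Big(1-\lambda+\lambda\frac{dP_w}{dP}\Big).
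\end{equation}
The first and last steps use Lemma \ref{lem:mix} and \eqref{eq:taylor}. The middle step is Lemma \ref{lem:laplace}, which applies because $\alpha\ge2$. Since $\phi(1-\lambda+\lambda x)=(1-q+qx)^\alpha$, the noise $k\sigma$ meets the budget at rate $q'$. This proves the inequality.

For sharpness, take Laplace noise and $v=1$. At rate $1$ and shift $a\to0$, one step has divergence $(1+o(1))\frac\alpha2a^2$. So $\sigma_T^R(1)\sim\sqrt{\alpha T/(2\gamma)}$ as $T\to\infty$. At shift $b_*$ and rate $q\to0$, one step has divergence $(1+o(1))\frac\alpha2q^2b_*^2/\kappa^2$. Thus $\sigma=1/b_*$ meets the budget at some rate $q_T\sim(\kappa/b_*)\sqrt{2\gamma/(\alpha T)}$, and $\sigma^R_T(q_T)/q_T\le(1+o(1))\,\sigma^R_T(1)/\kappa$.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}

For a pair of measures $\cE=(Q,P)$, write $\cE^*=(P,Q)$ and
\[
\delta_\cE(t)=\max\{H_t(Q\|P),H_t(P\|Q)\},\qquad D_\cE(t)=-\log(1-\delta_\cE(t)).
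\]
Write $\cE\preceq\cF$ if, for all $t\ge0$ and in each of the two directions, $H_t$ for $\cE$ is at most $H_t$ for $\cF$. This is Blackwell's order, and it is preserved under products of pairs \citep[Theorem 10]{zhu}.

Call a pair \emph{symmetric} if its two directions agree. Products of symmetric pairs are symmetric, and so is $\cE\otimes\cE^*$. For symmetric pairs, $\cE\preceq\cF$ just means $\delta_\cE\le\delta_\cF$ on $[0,\infty)$. We also use
\begin{equation}\label{eq:comp}
\delta_{\cE\otimes\cF}\ge\max(\delta_\cE,\delta_\cF),\qquad D_{\cE\otimes\cF}(t+t')\le D_\cE(t)+D_\cF(t').
\end{equation}
The first is data processing. The second follows by applying $\min(xx',yy')\ge\min(x,y)\min(x',y')$ to the densities.

Let $\sigma$ be feasible for $T$ steps at rate $q$. Put $w=v/\sigma$, $\lambda=q/6$ and $\eta=-\log(1-\delta)$. Let $\cS=(Q,P)$ be the sampled pair, so that $D_{\cS^T}(\epsilon)\le\eta$, and let $\cG=(P_{\lambda w},P)$. We will prove that
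\begin{equation}\label{eq:goal}
D_{\cG^T}(4\epsilon)\le4\eta .
\end{equation}
This suffices. The product density $f^{\otimes T}$ is even and log-concave, so \eqref{eq:scale} turns \eqref{eq:goal} into $(\epsilon,\delta)$-privacy for the shift $\lambda w/4$. That is, $24\sigma/q$ is feasible at rate $1$.

Write $D(t)=D(t,w)$ and $\theta=1-e^{-3}>0.95$, and let $\ell=\inf\{t\ge0:D(t)\le3\}$. If $\ell$ were infinite, some $P$-null set would have $P_w$-measure at least $\theta$. This would give $\delta\ge1-e^{-\theta qT}\ge0.6\min(1,qT)$, contrary to the hypothesis. So $\ell<\infty$ and $D(\ell)\le3$, with equality if $\ell>0$. Put
\begin{equation}
j=1+\ell/6,\qquad b=qj=\lambda(6+\ell),
\end{equation}
and let $\cL$ be the Laplace pair with shift $b$.

\begin{lemma}\label{lem:split}
We have $\cG\preceq\cL\otimes\cS\otimes\cS^*$. If $j\le1.9$, then $\cG\preceq\cS\otimes\cS^*$.
\end{lemma}

\begin{proof}
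Let $t\ge0$. By \eqref{eq:scale}, $\delta_\cG(t)\le D_\cG(t)\le\lambda D(t/\lambda)$. By \eqref{eq:one} and $1+(e^t-1)/q\le e^{t/\lambda}$, we have $\delta_\cS(t)\ge q(1-e^{-D(t/\lambda)})$. Since $x\le6(1-e^{-x})$ on $[0,5.7]$, it follows that $\delta_\cG(t)\le\delta_\cS(t)$ whenever $D(t/\lambda)\le5.7$. This covers all $t\ge\lambda\ell$. If $j\le1.9$ it covers all $t\ge0$, because Lemma \ref{lem:convex} gives $D(0)\le3+\ell/2=3j$.

For $t\le\lambda\ell$, the same lemma gives $D(t/\lambda)\le3+(\ell-t/\lambda)/2$. Hence $D_\cG(t)\le(b-t)/2=D_\cL(t)$. Both claims now follow from \eqref{eq:comp}, as the pairs being compared are symmetric.
\end{proof}

For $j\le1.9$, this lemma and \eqref{eq:comp} already give \eqref{eq:goal}. For larger $j$, the following estimate completes the proof in the same way.

\begin{lemma}
If $j>1.9$, then $D_{\cL^T}(2\epsilon)\le2\eta$.
\end{lemma}

\begin{proof}
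Note that $\delta_{\cL^k}(t)=0$ for $t\ge kb$. Since $D(\ell)=3$, there is an event $A$ with $P_w(A)-e^\ell P(A)=\theta$. Put $p=P(A)$ and $p'=Q(A)$. Then $P_w(A^c)=1-\theta-e^\ell p$, which is nonnegative and at most $(1-\theta)(1-p)$. Hence
\begin{equation}
p\le\bar p:=e^{3-6j},\qquad 1-p'\le(1-p)(1-\theta q),\qquad p'\ge\theta q .
\end{equation}

\emph{Case 1: $3j^2q\le1$.} Take an integer $1\le k\le3j^2$, so that $kq\le1$ and $kb\le j$. We test whether at least one of $k$ outputs lies in $A$. This gives
\begin{align}
\delta_{\cS^k}(kb)&\ge(1-p)^k-(1-p')^k-(e^{kb}-1)kp\notag\\
&\ge(1-k\bar p)(1-e^{-\theta kq})-kb\,e^j\,k\bar p\notag\\
&\ge kq\Big[0.6\big(1-3j^2e^{3-6j}\big)-3j^3e^{3-5j}\Big]>\frac{kq}{2}.\label{eq:block}
\end{align}
The bracket is increasing for $j\ge1.9$ and exceeds $0.55$ at $1.9$.

If $T\le3j^2$, then \eqref{eq:block} with $k=T$ gives $\delta_{\cS^T}(Tb)>\delta$. So $\epsilon>Tb$ and $D_{\cL^T}(2\epsilon)=0$.

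Otherwise, divide the $T$ steps into blocks with sizes $k$ satisfying $\lceil j^2\rceil\le k<2\lceil j^2\rceil\le3j^2$. The Kullback--Leibler divergence of $\cL$ is $b-1+e^{-b}\le b^2/2$. By Pinsker's inequality, $\delta_{\cL^k}(t)\le b\sqrt k/2\le kq/2$ for $t\ge0$. Together with \eqref{eq:block}, this shows $\delta_{\cL^k}\le\delta_{\cS^k}$ on $[0,\infty)$, and so $\cL^k\preceq\cS^k\otimes(\cS^*)^k$. Taking the product over blocks and using \eqref{eq:comp} proves the claim.

\emph{Case 2: $3j^2q>1$.} It is enough to show $2\epsilon\ge Tb$. Let $N$ count the outputs that lie in $A$, and put $z=Tp'$ and $M=\max(1,\lfloor z\rfloor)\ge z/2$.

If $z\ge1$, then $Q^T(N\ge M)\ge\frac12$, since the median of a binomial variable is at least the integer part of its mean \citep{kaas}. Also $P^T(N\ge M)\le(eT\bar p/M)^M\le(2e\bar p/p')^M$ and $\delta\le\frac14$. If $z<1$, then $Q^T(N\ge1)\ge0.6z$, while $P^T(N\ge1)\le T\bar p$ and $\delta\le qT/4\le0.27z$. In both cases, the privacy constraint for the event $\{N\ge M\}$ gives $e^\epsilon\ge(p'/(8e\bar p))^M$. For $j\ge1.9$,
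\begin{equation}
\log\frac{p'}{8e\bar p}\ge6j-4-\log\frac{24j^2}{0.95}\ge1.1j .
\end{equation}
The last inequality holds at $1.9$, where the middle expression exceeds $2.8$, and the difference is increasing. Therefore $\epsilon\ge1.1j\cdot0.95\,qT/2\ge Tb/2$.
\end{proof}

\textbf{Remark 1 (dimension).} Theorem \ref{thm:line} fails in the plane. For uniform noise on $[-\frac12,\frac12]^2$ and $v=(1,1)$, we have $G(t,v/\sigma)=1-(1-1/\sigma)^2$ for all $t\ge0$ and $\sigma\ge1$. So $\seff(q)=(1+\sqrt{1-\delta/q})/\delta$, which increases with $q$ for every $\epsilon$. The logarithm in Theorem \ref{thm:dim} is exact: for Laplace noise and $\epsilon=0$, the function in that theorem is constant.

\medskip
\textbf{Remark 2 (log-concavity).} Unimodality is not enough for any bound. Take the staircase density $f(x)=c\,e^{-\lfloor|x|\rfloor}$ \citep{geng}, with $v=1$ and $e^\epsilon=(1+e)/2$. A unit shift changes $f$ by a factor of at most $e$, so \eqref{eq:one} gives $\seff(\frac12)\le2$ for every $\delta$. On the other hand, the interval $[\max(1,\mu),1+\mu)$ shows that $G(\epsilon,\mu)\ge c(1-e^{\epsilon-1})\min(\mu,1)$. Hence $\seff(1)\to\infty$ as $\delta\to0$.

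\medskip
\textbf{Remark 3 (the constant $24$).} We have not optimized this constant, but it cannot be lowered below $\kappa$. Let $\mu_*$ be the shift at which two unit Gaussians have $H_\epsilon=\delta$, and consider Laplace noise with $v=1$. For $q=c/\sqrt T$ and $\sigma=1/b_*$, each step has privacy loss $O(T^{-1/2})$. By the central limit theorem, the privacy curve converges to that of a Gaussian shift by $cb_*/\kappa$. So this $\sigma$ is eventually feasible for every $c<\kappa\mu_*/b_*$, and then $\sigma_T(q)/q\le\sqrt T/(cb_*)$. The same argument at rate $1$ gives $\sigma_T(1)\sim\sqrt T/\mu_*$. Thus subsampling lowers the effective Laplace noise by a factor approaching $\kappa$ under exact accounting too. The best constant in Theorem \ref{thm:exact} remains open, as does Theorem \ref{thm:renyi} for $1<\alpha<2$.

\end{document}
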